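# Shuffling Is Bootstrapping: Exact Uncertainty Quantification for Over-Parameterized Neural Networks from Data Order Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

An error bar for a neural network should reflect how its prediction would change with a new dataset. Retraining on the same dataset with a new seed measures something else, the procedural variability. We show that the learning-rate schedule can make the two agree. Under an explicit warm-up and decay schedule, the noise that stochastic gradient descent inherits from shuffling is asymptotically an *independent copy of the sampling error*, multiplied by a known constant. This holds in the kernel regime for every bounded tangent kernel, in any dimension, for regression and classification, and with or without early stopping. Two training runs that differ only in their shuffles then give an asymptotically exact confidence interval. The schedule is essentially the only one with this property. Exactness persists for smooth feature-learning networks whose noise-free training converges exponentially to the truth.

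## 1 Introduction

A trained network varies for two reasons: the dataset is random, and so is the training procedure. Procedural variability is easy to observe, since a deep ensemble [2] displays it directly. Data variability is what a confidence interval needs, and the accepted view is that an ensemble trained on one dataset does not measure it [1, 3, 4]. Huang, Lam and Zhang [1] therefore treat procedural noise as a nuisance. Their procedural-noise-correcting (PNC) predictor cancels the initialization noise, full-batch training rules out ordering noise, and splitting or resampling then exposes the data variability. This gives exact intervals from four trainings, for the squared loss, a smooth kernel and a non-vanishing ridge penalty.

Our goal is to show that procedural variability can itself *be* the bootstrap. Under a suitable *calibrated schedule*, independent runs of stochastic gradient descent (SGD) on the same dataset satisfy
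$$\hat h^{(j)}-h^*\approx \Sigma^{1/2}\big(Z_0+\sqrt\rho\,Z_j\big).$$
Here $Z_0,Z_1,\dots$ are independent standard Gaussians, $\Sigma^{1/2}Z_0$ is the sampling error, and the user chooses $\rho$. The schedule does not depend on the kernel, the loss or the noise level. Each run can see every example exactly once per epoch, with its true label. Two runs suffice for an exact interval. The result allows ReLU kernels and vanishing regularization, and it covers classification, which [1] left open. In return, exactness requires the loss to describe the label variance correctly. This is automatic for binary labels and means homoscedastic noise for the squared loss.

We compare with three lines of work. First, cheap bootstrap methods [5, 6] also need few runs, but they resample or reweight the data. Second, and closest to our work, [7, 8] tune SGD so that its stationary or averaged iterates mimic a posterior or a sampling distribution. These results concern a fixed number of parameters near a nondegenerate optimum and rely on preconditioning or averaging. We treat the last iterate of plain SGD, including the directions in which training has not converged. Gradient noise is also read as a bootstrap in [9], there as an explanation of generalization. Third, the separation of sampling error from SGD error is standard for least squares [10, 11], and geometric step decay is known to bring the risk of the last iterate within a logarithmic factor of optimal [12]. To our knowledge, no earlier work gives a schedule that makes the two errors exactly proportional for all kernels.

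## 2 Statistical Framework of Uncertainty

We condition on the inputs $x_1,\dots,x_n$, and the labels $y_i$ are independent. The loss is $\psi(f)-yf$, where $\psi\in C^3$ and $\psi''>0$. This includes the squared loss ($\psi=f^2/2$), cross-entropy ($\psi=\log(1+e^f)$) and the Poisson loss ($\psi=e^f$). The Bayes predictor $f^*$ satisfies $\mathbb E[y\mid x]=\psi'(f^*(x))$. Write
$$\bar y_i=\mathbb Ey_i,\qquad \varepsilon_i=y_i-\bar y_i,\qquad \kappa_i=\psi''(f^*(x_i)).$$

The network is $f(x;\theta)$, and $f_i(\theta)=f(x_i;\theta)$. All runs share one initialization, from which $\theta$ is measured. Starting at $\theta_0=0$, SGD with weight decay $\lambda\in[0,1]$ makes $N=Jn$ steps
$$\theta_k=\theta_{k-1}-\eta_k\Big[\big(\psi'(f_{i_k}(\theta_{k-1}))-y_{i_k}\big)\nabla f_{i_k}(\theta_{k-1})+\lambda\theta_{k-1}\Big]\tag{1}$$
and returns $\hat h=f(\cdot\,;\theta_N)$. The steps form $J$ epochs of length $n$. The indices $i_k$ are drawn independently of the labels, in one of two ways.

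- **(RR)** Random reshuffling: each epoch uses a fresh uniform permutation.
- **(WR)** With replacement: the indices are i.i.d. uniform.

The *training time* after step $k$ is $s_k=\eta_1+\dots+\eta_k$, and $T=s_N$. We identify an epoch with the interval of training time that it occupies.

Let $\bar\theta(s)$ be the gradient flow, started at $0$, of the noise-free objective
$$\bar{\mathcal L}(\theta)=\frac1n\sum_i\big(\psi(f_i(\theta))-\bar y_if_i(\theta)\big)+\frac\lambda2\|\theta\|^2,$$
and set $h^*=f(\cdot\,;\bar\theta(T))$. Following [1], we distinguish three sources of error.

**Model approximation error.** This is $h^*-f^*$. Our intervals target $h^*$. Proposition 3.6 and Theorem 3.7 give conditions under which they also cover $f^*$.

**Data variability.** This is the part of $\hat h-h^*$ shared by all runs on the dataset.

**Procedural variability.** This is the remainder, caused by the sequence $(i_k)$.

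## 3 Quantifying Epistemic Uncertainty

Limits are taken as $n\to\infty$. The function $\psi$, the ratio $\rho$ and the constants in the assumptions are fixed. Everything else may change with $n$, including the architecture and the input dimension. Proofs are in the appendices.

**Assumption 3.1.** We have $|f^*(x_i)|\le C$, $\mathbb E|\varepsilon_i|^p\le C_p$ for every $p$, and $\operatorname{Var}y_i=\sigma^2\kappa_i$ for an unknown $\sigma>0$.

**Assumption 3.2.**

1. The network is linearized: $f(x;\theta)=f^0(x)+\phi(x)^\top\theta$, with features in a Hilbert space and $\|\phi(x)\|\le C$.
2. Noise-free training is consistent: $\max_i|f_i(\bar\theta(s))-f^*(x_i)|\le C(1+s)^{-\beta}$ for some $\beta>0$ and all $s\le T$.
3. $T\to\infty$, and $T\le n^{1/2-\delta}$ for some $\delta>0$.

Part 1 is the linearization assumed in [1], with tangent kernel $K(x,x')=\phi(x)^\top\phi(x')$. We remove it in Section 3.4. Part 2 does not require undersmoothing, since $\beta$ can be arbitrarily small. With $\phi_i=\phi(x_i)$, define
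$$H=\frac1n\sum_i\kappa_i\phi_i\phi_i^\top,\qquad A=H+\lambda I,\qquad G=\int_0^Te^{-uA}du,\qquad U(x)=\frac1n\sum_i\varepsilon_i\,\phi_i^\top G\phi(x).$$
For the squared loss, $h^*+U$ is exactly the output of full-batch gradient flow on the observed labels. If $f^0=0$, as under mirrored initialization [13], and $\lambda>0$, its limit as $T\to\infty$ is the PNC predictor. In general, $U$ is the data variability to first order.

### 3.1 The Interplay of Procedural and Data Variabilities

We first explain the mechanism informally. In an eigendirection of $A$ with eigenvalue $\nu$, a gradient applied at time $s$ reaches the output with weight $p(s)=e^{-\nu(T-s)}$. Let $\eta(s)$ be the step size in use at time $s$. Up to a common factor, the two variances in this direction are
$$\text{data: }\Big(\int_0^Tp\Big)^2,\qquad\text{procedural: }\int_0^Tn\eta(s)\,p(s)^2ds-\sum_I\Big(\int_Ip\Big)^2.$$
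Here and below, $\sum_I$ runs over the epochs under (RR) and is omitted under (WR).

The ratio of these quantities usually depends on $\nu$, so no single factor converts one into the other. However, both are Laplace transforms. Let $\tau_I(s)$ be the distance from $s$ to the complement of an interval $I$. Since $p(s)p(s')=p(\frac{s+s'}2)^2$, integrating over midpoints gives the exact identity
$$\Big(\int_Ip\Big)^2=4\int_I\tau_I(s)\,p(s)^2\,ds.\tag{2}$$
The ratio therefore equals $\rho$ *for every $\nu$ at once* if
$$n\eta(s)=4\rho\,\tau_{[0,T]}(s)+4\sum_I\tau_I(s).\tag{3}$$

### 3.2 The Calibrated Schedule and Replication of Data Variability

The right side of (3) vanishes at both endpoints, so we widen the large triangle slightly. We also place the epoch boundaries so that every epoch takes exactly $n$ steps.

> **Algorithm 1: Calibrated Schedule**
>
> **Input:** Sample size $n$, training time $T\ge3$, ratio $\rho>0$.
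>
> **1.** Under (WR), set $q=e^{4\rho}$. Under (RR), let $q>1$ solve $\int_1^q\frac{dz}{\rho z+\min(z-1,\,q-z)}=4$.
>
> **2.** Set $J_-=\lceil\log_q(\log^2T)\rceil$, $J_+=\lceil\log_q(T\log T)\rceil$ and $J=J_-+J_+$. Set $L=T/(2-q^{-J_-}-q^{-J_+})$ and $\omega_\pm=Lq^{-J_\pm}$.
>
> **3.** Cut $[0,T]$ into $J$ intervals $I$ at the points $Lq^{-j}-\omega_-$ for $0\le j\le J_-$ and $T+\omega_+-Lq^{-j}$ for $0\le j\le J_+$.
>
> **4.** Solve $\dot s=4\rho\min(s+\omega_-,\,T+\omega_+-s)+4\sum_I\tau_I(s)$ with $s(0)=0$.
>
> **Output:** $\eta_k=s(k/n)-s((k-1)/n)$ for $k=1,\dots,Jn$.

The integral in Step 1 runs continuously from $0$ to $\infty$, so $q$ exists. By scaling, $s(t)$ crosses each interval in unit time.

Under (WR), the rate after $t$ epochs is proportional to $e^{-4\rho|t-J_-|}$, an exponential warm-up followed by an exponential decay. Under (RR), each epoch carries an additional bump. For $\rho=1$, reshuffling has $q\approx1098$, and the schedule uses at most three epochs for every $T\le10^5$.

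**Theorem 3.3 (Shuffling replicates the sampling error).** *Suppose that Assumptions 3.1 and 3.2 hold. Take a fixed number of test points $z_a$, and view predictors as vectors of their values at these points. Let*
$$\Sigma_{ab}=\operatorname{Cov}(U(z_a),U(z_b))=\frac{\sigma^2}n\,\phi(z_a)^\top GHG\,\phi(z_b),$$
*and assume $n\Sigma\succeq cI$ for some $c>0$. Fix $m$, and let $\hat h^{(1)},\dots,\hat h^{(m)}$ be independent runs of (1) on the same dataset, under (RR) or (WR), with the calibrated schedule. Then*
$$\Sigma^{-1/2}\big(U,\ \hat h^{(1)}-h^*-U,\ \dots,\ \hat h^{(m)}-h^*-U\big)\Rightarrow\big(Z_0,\sqrt\rho Z_1,\dots,\sqrt\rho Z_m\big),$$
*where the $Z_j$ are independent standard Gaussian vectors.*

For one test point $x$, the condition on $\Sigma$ holds whenever $\frac1n\sum_iK(x,x_i)^2$ is bounded below, because $G$ is bounded below and commutes with $H$. Each run has $1+\rho$ times the asymptotic variance of $U$, so a small $\rho$ costs little accuracy.

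The schedule is forced already by the simplest problem. Take the squared loss, the constant kernel $K\equiv\mu$, $f^0=f^*=0$ and $\lambda=0$, and define
$$\mathcal R(\mu)=\frac{\mathbb E\operatorname{Var}(\hat h\mid y)}{\operatorname{Var}\mathbb E(\hat h\mid y)}.$$

**Theorem 3.4 (Uniqueness and optimality).** *Consider any sequence of schedules with $T\to\infty$ and $\max_k\eta_k\to0$.*

*(a) If $\mathcal R(a/T)\to\rho$ for every $a>0$, then (3) holds asymptotically: for every continuous $g$,*
$$\frac1{T^2}\int_0^Tg(s/T)\Big[n\eta(s)-4\rho\,\tau_{[0,T]}(s)-4\sum_I\tau_I(s)\Big]ds\to0.$$

*(b) Under (WR) with $J$ epochs, $\sup_{0<\mu\le1}\mathcal R(\mu)\ge(1-o(1))\dfrac{\log T}{4J}$. The calibrated schedule attains this bound.*

Under (WR), then, the schedule that quantifies uncertainty also gives the largest worst-case reduction of procedural variability for its cost.

### 3.3 Constructing Confidence Intervals from Reshuffled Runs

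> **Algorithm 2: Shuffle Bootstrap**
>
> **Input:** Training data, $T$, $\rho$, and a number of runs $m\ge2$.
>
> **Procedure:** Run (1) $m$ times on the full dataset, with the calibrated schedule and independent orders.
>
> **Output:** The sample mean $\bar h(x)$ and sample standard deviation $S(x)$ of the $m$ predictions.

**Theorem 3.5 (Exact coverage).** *Under the conditions of Theorem 3.3 at a point $x$, the interval*
$$\bar h(x)\pm t_{m-1,\,1-\alpha/2}\;S(x)\sqrt{\frac1\rho+\frac1m}\tag{4}$$
*covers $h^*(x)$ with probability tending to $1-\alpha$. Here $t_{m-1,\,1-\alpha/2}$ is a Student quantile. Moreover, the law of $(\hat h^{(1)}(x)-\hat h^{(2)}(x))/\sqrt{2\rho\Sigma}$ given the data converges in probability to $\mathcal N(0,1)$.*

We next verify the assumptions for a class of kernels that includes the two-layer ReLU tangent kernel [14].

**Proposition 3.6 (Coverage of the regression function).** *Let the inputs be i.i.d. from $P$ on a compact set $\mathcal X\subset\mathbb R^d$, with $P(B(x,r))\ge cr^d$ for $x\in\mathcal X$ and $r\le1$. Fix a $\frac12$-Hölder feature map $\phi$, a bounded $f^0$, and $f^*=f^0+\phi^\top\theta^*$. Suppose that Assumptions 3.1 and 3.2(3) hold and $\lambda\le T^{-c}$. Then (4) is asymptotically exact for $h^*(x)$ at every $x\in\mathcal X$ with $K(x,x)>0$.*

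*Suppose also that the loss is squared, $\lambda=0$, $T/n^{1/4}\to\infty$, and $\theta^*$ lies in the range of $H_P^2$, where $H_P=\int\phi\phi^\top dP$. Then (4) is asymptotically exact for $f^*(x)$.*

### 3.4 Beyond the Kernel Regime

Now let $\theta$ have a fixed dimension and let $\lambda=0$. Assume that $f$ and its first three $\theta$-derivatives are continuous, and bounded uniformly in $x$ on bounded sets of $\theta$. The features may change by order one during training.

**Theorem 3.7 (Feature-learning networks).**

*(a) Exact coverage. Suppose that Assumption 3.1 holds and $f(\cdot\,;\theta_\infty)=f^*$ for some $\theta_\infty$. Define $H$, $U$ and $\Sigma$ at a test point $x$ from the learned features $\phi=\nabla f(\cdot\,;\theta_\infty)$. Assume $n\Sigma\ge c$ and*
$$\|\bar\theta(s)-\theta_\infty\|+\|e^{-sH}\phi(x)\|\le Ce^{-\beta s}\qquad(s\ge0).\tag{5}$$
*If $T\to\infty$ and $T\le n^{1/7}$, the conclusions of Theorems 3.3 and 3.5 hold at $x$. If also $T/\log n\to\infty$, they hold with $f^*$ in place of $h^*$.*

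*(b) Conservative coverage. Under (WR), fix $T$ and $J$ and take any schedule with $\eta_k\le C/n$. Weaken the variance condition of Assumption 3.1 to $\operatorname{Var}y_i\ge c$. Suppose that $\|\bar\theta(s)\|\le C$ on $[0,T]$ and that the tangent kernel at $\bar\theta(T)$ satisfies $\frac1n\sum_iK(x,x_i)^2\ge c$. Then (4), with $1/\rho$ replaced by $J$, covers $h^*(x)$ with asymptotic probability at least $1-\alpha$.*

Condition (5) allows $H$ to be singular. Part (b) needs neither convergence nor a correct noise model. It is an SGD counterpart of Efron's variance bound for bagged estimators [15].

## 4 Concluding Remarks

Whether an ensemble measures data variability depends on its learning-rate schedule. Under the calibrated schedule it does so exactly, and two ordinary runs give a confidence interval.

Our guarantees are asymptotic, and we have not tested them numerically. We do not treat momentum, adaptive optimizers or training times beyond $\sqrt n$. For heteroscedastic regression, and for networks stopped while their features are still moving, we obtain only the conservative guarantee of Theorem 3.7(b).

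## Appendix A: Sums Along a Random Order

Write $\operatorname{av}$ for the average over $i\in[n]$. Write $\operatorname{av}_k$ for the average over the indices available at step $k$, which are all indices under (WR). Set
$$\{X_{ik}\}_k=X_{i_kk}-\operatorname{av}X_{ik}.$$
A quantity at step $k$ is *predictable* if it is determined by the labels and $i_1,\dots,i_{k-1}$. A *block* $B$ is an epoch under (RR) and a single step under (WR). Different blocks are independent.

We write $X\prec b$ if $\|X\|_{L^p}\le C_{p,\gamma}n^\gamma b$ for all $p\ge2$ and $\gamma>0$. Such bounds survive maxima over polynomially many variables. In this appendix $J=O(\log n)$.

We use three published facts.

- **Rosenthal's inequality** [16]. For martingale differences $X_k$ in a Hilbert space and $p\ge2$, the $L^p$ norm of $\sum X_k$ is at most $C_p$ times that of $(\sum\mathbb E_{k-1}\|X_k\|^2)^{1/2}+\max\|X_k\|$.
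- **Hoeffding's comparison** [17, 18]. A convex function of a sum of vectors sampled without replacement has expectation at most its expectation under sampling with replacement.
- **Tensorization** [19]. For independent pairs $(X_b,Y_b)$, the maximal correlation between the sequences $(X_b)$ and $(Y_b)$ is the largest maximal correlation of a single pair.

**Lemma A.1.** *For deterministic vectors $g_{ik}$, let $\mathsf S=(\sum_k\operatorname{av}\|g_{ik}\|^2)^{1/2}+\max\|g_{ik}\|$.*

*(a) $\sum_k\|\operatorname{av}_kg_{ik}-\operatorname{av}g_{ik}\|\prec\mathsf S$ and $\sum_k\operatorname{av}_k\|g_{ik}\|^2\prec\mathsf S^2$.*

*(b) If $X_{ik}$ is predictable and $\|X_{ik}\|\le\|g_{ik}\|$, then $\sum_k(X_{i_kk}-\operatorname{av}_kX_{ik})\prec\mathsf S$.*

*(c) $\sum_k\{g_{ik}\}_k\prec\mathsf S$ and $\sum_k\varepsilon_{i_k}g_{i_kk}\prec\mathsf S$.*

*Proof.* Part (a) is trivial under (WR). Under (RR), the available indices form a uniform subset of some size $n_k$. Hoeffding's comparison and Rosenthal's inequality give
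$$\operatorname{av}_kg_{ik}-\operatorname{av}g_{ik}\prec(\operatorname{av}\|g_{ik}\|^2/n_k)^{1/2}+\max\|g_{ik}\|/n_k.$$
Sum over $k$, using Cauchy–Schwarz and $\sum_k1/n_k\le J(1+\log n)$. For the second claim, apply the first to the scalars $\|g_{ik}\|^2$.

Part (b) follows from Rosenthal's inequality and (a). The first claim of (c) follows from (a) and (b).

For the last claim, condition on the labels and apply the first claim to $\varepsilon_ig_{ik}$, noting that $\max|\varepsilon_i|\prec1$. What remains is the sum of independent terms $\frac1n\sum_i\varepsilon_i\sum_kg_{ik}$, whose $L^p$ norm is at most $C_p\sqrt J\,\mathsf S$. ∎

**Lemma A.2.** *If $F_i$ depends only on the times at which example $i$ is visited in $m$ independent runs, then $\operatorname{Var}\sum_iF_i\le2\sum_i\operatorname{Var}F_i$. Moreover, for deterministic scalars $c_{ik}$,*
$$\mathbb E\Big(\sum_k\{c_{ik}\}_k\Big)^2\le2\sum_k\operatorname{av}c_{ik}^2,\qquad\mathbb E\Big(\sum_k\varepsilon_{i_k}c_{i_kk}\Big)^2\le CJ\sum_k\operatorname{av}c_{ik}^2.\tag{6}$$

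*Proof.* Within one block, the visits of two examples have maximal correlation $1/(n-1)$. Under (WR), this is the absolute correlation of two indicators. Under (RR), given that one example is at position $a$, a centered function $F$ of the other's position has mean $-F(a)/(n-1)$. Tensorization gives
$$|\operatorname{Cov}(F_i,F_{i'})|\le\frac{\operatorname{Var}F_i+\operatorname{Var}F_{i'}}{2(n-1)},$$
which proves the first claim.

Next, $w_i=\sum_k\mathbf 1_{i_k=i}\,c_{ik}$ satisfies
$$\mathbb Ew_i=\frac1n\sum_kc_{ik},\qquad\operatorname{Var}w_i=\frac1n\sum_kc_{ik}^2-\frac1{n^2}\sum_B\Big(\sum_{k\in B}c_{ik}\Big)^2.\tag{7}$$
Taking $F_i=w_i$ gives the first bound in (6). The second follows from $\mathbb Ew_i^2\le\frac{1+J}n\sum_kc_{ik}^2$. ∎

## Appendix B: Proofs

Put $\bar\eta=T/n$ and $\|a\|_H^2=a^\top Ha$. Algorithm 1 has the following properties.

- $J=O(\log T)$, $\omega_-=O(T/\log^2T)$, $\omega_+\to0$ and $\eta_k\le C\bar\eta$.
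- Throughout step $k$, we have $n\eta_k=(1+O(1/n))\,\dot s$, because $\log\dot s$ is Lipschitz in $t$.
- On an epoch $I$, we have $\dot s\asymp|I|\asymp\min(s+\omega_-,\,T+\omega_+-s)$. In particular, adjacent epochs have comparable lengths.

For a vector $v$, define
$$\bar a_k=\prod_{j>k}(I-\eta_jA)\,v,\qquad Y(v)=\sum_k\eta_k\,\varepsilon_{i_k}\phi_{i_k}^\top\bar a_k.$$
Call $v=\sum_at_a\phi(z_a)$ *normalized* if $n\,t^\top\Sigma t=1$. Then $\|v\|\le C$ and $\sigma\|Gv\|_H=1$.

We first prove Theorem 3.3 for the linear statistic $Y$, and then show that SGD is close to it.

**Lemma B.1.** *Uniformly in $v$,*
$$\Big\|\sum_k\eta_k\bar a_k-Gv\Big\|_H=o(\|Gv\|_H),\qquad n\sum_k\eta_k^2\|\bar a_k\|_H^2\le C\|Gv\|_H^2,$$
$$n\sum_k\eta_k^2\|\bar a_k\|_H^2-\sum_B\Big\|\sum_{k\in B}\eta_k\bar a_k\Big\|_H^2=(\rho+o(1))\|Gv\|_H^2.$$

*Proof.* It suffices to treat each eigenvalue $\nu\in[0,C]$ of $A$, uniformly. Let $p_k=\prod_{j>k}(1-\eta_j\nu)$ and
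$$X_1=n\sum_k\eta_k^2p_k^2,\qquad X_2=\sum_B\Big(\sum_{k\in B}\eta_kp_k\Big)^2,\qquad X_3=\Big(\sum_k\eta_kp_k\Big)^2.\tag{8}$$
Put $u=T-s$ and $\ell=\min(T,1/\nu)\ge c$, so that $\int_0^Te^{-\nu u}du\asymp\ell$. During step $k$,
$$e^{-\nu'u}\le p_k\le e^{C\bar\eta}e^{-\nu u},\qquad\nu'=(1+C\bar\eta)\nu.$$
Consider the weights $W_1=\dot s$, $W_2=4\sum_I\tau_I$ and $W_3=4\tau_{[0,T]}$. Each is at most $C(u+1)$, so
$$\int_0^TW_je^{-2\nu u}du\le C\ell^2,\qquad\int_0^TW_j\big(e^{-2\nu u}-e^{-2\nu'u}\big)du\le C\bar\eta\,\ell^2.$$
Together with (2), this gives $X_j=\int_0^TW_je^{-2\nu u}du+o(\ell^2)$. Under (WR) the statement holds with $W_2=0$, because $X_2=X_1/n$. The first two claims follow.

Finally, $W_1-W_2-\rho W_3$ is nonnegative. It is at most $4\rho\omega_+$ for $u\le T/2$ and at most $4\rho\omega_-$ for $u>T/2$. Its integral against $e^{-2\nu u}$ is therefore at most $C\omega_+\ell+C\omega_-Te^{-\nu T}=o(\ell^2)$. ∎

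**Lemma B.2.** *The conclusion of Theorem 3.3 holds with $Y^{(j)}(\phi(z_a))$ in place of $\hat h^{(j)}(z_a)-h^*(z_a)$. Assumption 3.2(2) is not needed.*

*Proof.* Take a normalized $v$ and $c_{ik}=\eta_k\phi_i^\top\bar a_k$. In the notation of (7), $Y^{(j)}(v)=\sum_iw_i^{(j)}\varepsilon_i$. Write $w_i^{(j)}=\bar w_i+\xi_i^{(j)}$ with $\bar w_i=\mathbb Ew_i^{(j)}$. By (7) and Lemma B.1,
$$n\sigma^2\sum_i\kappa_i\bar w_i^2\to1,\qquad n\sigma^2\sum_i\kappa_i\,\mathbb E(\xi_i^{(j)})^2\to\rho.$$
Also, $\sum_i\bar w_i\varepsilon_i$ differs from $t^\top U$ by $o(n^{-1/2})$ in $L^2$.

Each $\xi_i^{(j)}$ is a sum of independent terms of size $O(\bar\eta)$, and its variance is $O(J\bar\eta^2)$. Moreover $|\bar w_i|\le C\bar\eta$. Hence
$$\sum_i\big(\bar w_i^4+\mathbb E(\xi_i^{(j)})^4\big)\le CJ\bar\eta^2\sum_i\big(\bar w_i^2+\mathbb E(\xi_i^{(j)})^2\big)\le CJ\bar\eta^2/n=o(n^{-2}).\tag{9}$$

Let $t$ range over the rows of $(n\Sigma)^{-1/2}$. Given the orders, the resulting array
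$$\sqrt n\sum_i\big(\bar w_i,\xi_i^{(1)},\dots,\xi_i^{(m)}\big)\varepsilon_i$$
is a sum of independent terms. By polarization and the independence of the runs, the mean of its conditional covariance tends to $\operatorname{diag}(I,\rho I,\dots,\rho I)$. By Lemma A.2 and (9), each entry of that covariance has variance tending to zero. Bound (9) also gives Lyapunov's condition in probability. The central limit theorem, applied conditionally, completes the proof. ∎

Along the noise-free path $\bar\theta_k=\bar\theta(s_k)$, define
$$r_{ik}=\psi'(f_i(\bar\theta_{k-1}))-\bar y_i,\qquad\kappa_{ik}=\psi''(f_i(\bar\theta_{k-1})),\qquad H_k=\operatorname{av}\kappa_{ik}\phi_i\phi_i^\top,\qquad A_k=H_k+\lambda I.$$
Then $\kappa_{ik}\asymp1$, so $\|a\|_{H_k}^2\asymp\|a\|_H^2\asymp\operatorname{av}(\phi_i^\top a)^2$. Call step $k$ *early* if $s_{k-1}<\sqrt T$, and *late* otherwise. At late steps, $|r_{ik}|+|\kappa_{ik}-\kappa_i|\le CT^{-\beta/2}$.

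**Lemma B.3.** *Let $v$ be normalized, $a_N=v$ and $a_{k-1}=(I-\eta_kA_k)a_k$. Then*
$$\sum_k\eta_k^2\|a_k-\bar a_k\|_H^2+\sum_{k\text{ early}}\eta_k^2\|a_k\|_H^2=o\Big(\frac1{nJ}\Big).$$

*Proof.* **Late steps.** For late $j$, write $H_j-H=H^{1/2}D_jH^{1/2}$ with $\|D_j\|\le CT^{-\beta/2}$. Let
$$P_{kj}=\prod_{k<l<j}(I-\eta_lA),\qquad(\mathcal Kb)_k=\sum_{j>k}\eta_jHP_{kj}b_j.$$
Unrolling the recursion gives, at late steps,
$$H^{1/2}(a-\bar a)=-\mathcal K\big(DH^{1/2}a\big).\tag{10}$$

We claim that $\|\mathcal K\|\le CJ$ for the norm $|b|^2=\sum_k\eta_k^2\|b_k\|^2$. It suffices to bound by $C$ the part of $\mathcal K$ that maps one epoch $I'$ to an epoch $I$.

In an eigendirection of $H$ with eigenvalue $\mu$, telescoping gives $\sum_{j>k}\eta_j\mu P_{kj}\le1$ and $\sum_{k<j}\eta_k\mu P_{kj}\le1$. By Schur's test, $\mathcal K$ is a contraction for the norm $(\sum_k\eta_k\|b_k\|^2)^{1/2}$. This handles equal or adjacent epochs, whose step sizes are comparable.

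For any other pair with $I$ before $I'$, the epoch following $I$ separates the two, so $\|HP_{kj}\|\le C/|I|$. For $b$ supported on $I'$ and $k\in I$, this gives $\|(\mathcal Kb)_k\|\le C\sqrt n\,|b|/|I|$. Since $\sum_{k\in I}\eta_k^2\le C|I|^2/n$, the claim follows.

As $JT^{-\beta/2}\to0$, equation (10) and Lemma B.1 yield
$$\sum_{k\text{ late}}\eta_k^2\|a_k-\bar a_k\|_H^2\le CJ^2T^{-\beta}/n.$$

**Early steps.** There are order $n$ steps with $s_k\in[T/3,2T/3]$, each of size comparable to $T/n$. By the last display and Lemma B.1, one of them, $k'$, has $\|a_{k'}\|_H^2\le C/T^2$.

Put $\eta'_k=\eta_k/(1-\eta_k\lambda)$, $b_{k'}=a_{k'}$ and $b_{k-1}=(I-\eta_k'H_k)b_k$. Then $a_k$ is $b_k$ times a scalar in $[0,1]$. Expanding the square and using $\eta_k'\|H_k\|\le\frac12$ gives
$$\|b_{k-1}-b_{k'}\|^2\le\|b_k-b_{k'}\|^2-\tfrac12\eta_k'\|b_k\|_{H_k}^2+\eta_k'\|b_{k'}\|_{H_k}^2.$$
Summing gives $\sum_{k\le k'}\eta_k\|a_k\|_H^2\le C/T$. The same argument applies to $\bar a$. Early steps have $\eta_k\le CT/(n\log^2T)$, so they contribute $O(1/(n\log^2T))$ to both sums. ∎

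### Proof of Theorem 3.3

**Step 1: the error recursion.** Let $\Delta_k=\theta_k-\bar\theta_k$, and set
$$M=n^{\delta/4}\sqrt{T/n},\qquad R=n^{\delta/4}\,T/\sqrt n.$$
Let $k_*$ be the first $k$ with $\max_i|\phi_i^\top\Delta_k|>M$ or $\|\Delta_k\|>R$. For $k\le k_*$, put
$$d_{ik}=\psi'(f_i(\theta_{k-1}))-\psi'(f_i(\bar\theta_{k-1}))=\kappa_{ik}\phi_i^\top\Delta_{k-1}+O(M^2).$$
The speed of a convex gradient flow does not increase, so $\bar\theta$ moves by $O(\eta_k)$ during step $k$. Subtracting its increment from (1) gives
$$\Delta_k=(I-\eta_kA_k)\Delta_{k-1}+\eta_k\Big(\varepsilon_{i_k}\phi_{i_k}-\{(r_{ik}+d_{ik})\phi_i\}_k+\operatorname{av}e_{ik}\phi_i\Big)+\lambda\eta_k^2e'_k,$$
where $|e_{ik}|\le C(M^2+\eta_k)\le CM^2$ and $\|e_k'\|\le C$.

Fix $N'\le N$ and a linear map $\Lambda$ with $\|\Lambda\|\le C$. Put
$$\Phi_k=(I-\eta_{N'}A_{N'})\cdots(I-\eta_{k+1}A_{k+1}),\qquad g_{ik}=\eta_k\Lambda\Phi_k\phi_i\quad(k\le N'),$$
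and let $\mathsf S$ be as in Lemma A.1. On the event $N'\le k_*$,
$$\Lambda\Delta_{N'}=\sum_k\varepsilon_{i_k}g_{i_kk}-\sum_k\{r_{ik}g_{ik}\}_k+\mathrm{Rem},\tag{11}$$
where $\mathrm{Rem}$ collects the terms in $d$, $e$ and $e'$. We set those terms to zero for $k>k_*$, which preserves predictability.

**Step 2: the remainder.** By Lemma A.1(b), the martingale part of $\sum_k\{d_{ik}g_{ik}\}_k$ is $\prec M\mathsf S$. Its compensator is $\sum_k(\operatorname{av}_k-\operatorname{av})\,d_{ik}g_{ik}$. We bound this and the other terms as follows.

- The linear part of $d_{ik}$ contributes $\prec R\,\mathsf S$, by Lemma A.1(a) applied to the tensors $\kappa_{ik}\,g_{ik}\otimes\phi_i$.
- The quadratic part of $d_{ik}$ and the terms in $e_{ik}$ contribute at most $CM^2\sum_k(\operatorname{av}_k+\operatorname{av})\|g_{ik}\|\prec M^2\sqrt N\,\mathsf S$.
- The terms in $e'_k$ contribute at most $C\bar\eta\sum_k\lambda\eta_k\prod_{k<j\le N'}(1-\lambda\eta_j)\le C\bar\eta$.

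Since $T\le n^{1/2-\delta}$, we obtain
$$\mathrm{Rem}\prec n^{-\delta/2}\,\mathsf S+\bar\eta.\tag{12}$$

**Step 3: removing the stopping time.** By Lemma A.1(c) and (12), the right side of (11) is $\prec\mathsf S+\bar\eta$.

For $\Lambda=I$, we have $\mathsf S^2\le C\sum_k\eta_k^2\le CT^2/n$. For $\Lambda=\phi_j^\top$, the vectors $a_k=\Phi_k^\top\phi_j$ satisfy $\|a_{k-1}\|^2\le\|a_k\|^2-\eta_k\|a_k\|_{H_k}^2$. Thus $\sum_k\eta_k\|a_k\|_H^2\le C$, and $\mathsf S^2\le CT/n$.

Both bounds on $\mathsf S$ lie below the stopping thresholds by a factor of order $n^{\delta/4}$. A union bound over $j$ and $N'$ gives $\mathbb P(k_*\le N)\to0$.

**Step 4: the main term.** Take $N'=N$ and $\Lambda=v^\top$ with $v$ normalized. Lemmas B.1 and B.3 give $\mathsf S=O(n^{-1/2})$, so $\mathrm{Rem}=o_p(n^{-1/2})$.

By (6), the second sum in (11) has second moment at most
$$CT^{-\beta}/n+C\sum_{k\text{ early}}\eta_k^2\|a_k\|_H^2=o(1/n).$$
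By (6) and Lemma B.3, the first sum differs from $Y(v)$ by $o(n^{-1/2})$ in $L^2$. Hence $v^\top\Delta_N=Y(v)+o_p(n^{-1/2})$ in each run, and Lemma B.2 finishes the proof. ∎

### Proof of Theorem 3.4

In this problem $\hat h=\mu\sum_k\eta_kp_k\varepsilon_{i_k}$ exactly, with $p_k=\prod_{j>k}(1-\eta_j\mu)$. By (7), $\mathcal R(\mu)=(X_1-X_2)/X_3$ in the notation of (8).

(a) For $\mu=a/T$, we have $p_k=(1+o(1))e^{-a(1-s/T)}$ uniformly for $s$ in step $k$. Since $X_2\le X_3\le T^2$, the hypothesis gives $X_1=O(T^2)$, and hence $\int_0^Tn\eta=O(T^2)$. The linear functionals of $g$ in the statement are therefore uniformly bounded on $C[0,1]$. By (2) and the hypothesis, they tend to zero at $g(z)=e^{2az}$ for every $a>0$. These functions span a dense subspace by the Stone–Weierstrass theorem.

(b) Let $W(u)=n\eta(T-u)$, so that $\int_0^Tdu/W=J$. Let $\mu'=\mu/(1-\max_k\eta_k)$. Since $X_2=X_1/n$, $X_3\le\mu^{-2}$, and $p_k\ge e^{-\mu'u}$ during step $k$,
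$$\mathcal R(\mu)\ge(1-o(1))\,\mu'^2\int_0^TWe^{-2\mu'u}du.$$
For $\mu\ge(\log T)/T$, Cauchy–Schwarz gives
$$\frac{1-o(1)}{16\mu'^4}=\Big(\int_0^Tue^{-2\mu'u}du\Big)^2\le\int_0^TWe^{-2\mu'u}du\int_0^T\frac{u^2e^{-2\mu'u}}Wdu.$$
Therefore
$$\frac1{\mathcal R(\mu)}\le(16+o(1))\int_0^T\frac{\mu'^2u^2e^{-2\mu'u}}Wdu.$$
Integrate against $d\mu/\mu$ over $[(\log T)/T,1]$, using $\int_0^\infty\mu'u^2e^{-2\mu'u}d\mu'=\frac14$. This gives $(\log T-\log\log T)/\sup\mathcal R\le(4+o(1))J$.

The calibrated schedule has $\sup\mathcal R\to\rho$ by Lemma B.1, and it has $J=(1+o(1))\log T/(4\rho)$. ∎

### Proof of Theorem 3.5

By Theorem 3.3, $(\bar h-h^*)/\sqrt\Sigma$ and $S^2/\Sigma$ converge jointly to independent variables with laws $\mathcal N(0,1+\rho/m)$ and $\rho\chi^2_{m-1}/(m-1)$. Hence
$$\frac{\bar h-h^*}{S\sqrt{1/\rho+1/m}}\Rightarrow t_{m-1}.$$

For the last claim, let $F_n(z)$ be the conditional distribution function and $F(z)$ the standard normal one. Two disjoint pairs of runs are independent given the data. Theorem 3.3 with $m=4$ therefore gives $\mathbb EF_n(z)\to F(z)$ and $\mathbb EF_n(z)^2\to F(z)^2$. ∎

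### Proof of Proposition 3.6

The unpenalized noise-free loss is convex and minimized at $\theta^*$. Thus $\frac d{ds}\|\bar\theta-\theta^*\|^2\le-2\lambda\,\bar\theta^\top(\bar\theta-\theta^*)$, which keeps $\|\bar\theta(s)-\theta^*\|\le\|\theta^*\|$. The error $e_s=\phi^\top(\bar\theta(s)-\theta^*)$ is therefore uniformly bounded and uniformly $\frac12$-Hölder. Convexity also gives $\bar{\mathcal L}(\bar\theta(s))\le\bar{\mathcal L}(\theta^*)+\|\theta^*\|^2/(2s)$, so
$$\operatorname{av}e_s(x_i)^2\le C(\lambda+1/s).$$

If $|e_s(x_i)|=b$, then $|e_s|\ge b/2$ on a ball of radius $cb^2$. Balls form a VC class, so with probability tending to one all their empirical masses are within $n^{-1/3}$ of their true masses. Hence $b^{2d+2}\le C(\lambda+1/s+n^{-1/3})$, which gives Assumption 3.2(2). Also $\operatorname{av}K(x,x_i)^2\to\int K(x,z)^2dP(z)>0$. Theorem 3.5 now applies conditionally on the inputs.

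For the second part, write $\theta^*=H_P^2w$. Since $\|H_P^2-H^2\|=O_p(n^{-1/2})$,
$$|h^*(x)-f^*(x)|=|\phi(x)^\top e^{-TH}H_P^2w|\le CT^{-2}+\|e^{-TH}\phi(x)\|\,O_p(n^{-1/2}).$$
For fixed $t$ and large $n$, $\|e^{-TH}\phi(x)\|\le\|e^{-tH_P}\phi(x)\|+o_p(1)$. Because $\phi$ is continuous and $x$ lies in the support of $P$, the vector $\phi(x)$ is orthogonal to $\ker H_P$. Thus $\|e^{-tH_P}\phi(x)\|\to0$ as $t\to\infty$. The bias is $o_p(n^{-1/2})$, which is $o_p(\sqrt\Sigma)$. ∎

### Proof of Theorem 3.7

**Linearization.** Now let $\phi_{ik}=\nabla f_i(\bar\theta_{k-1})$ and $A_k=\nabla^2\bar{\mathcal L}(\bar\theta_{k-1})$, and keep the definitions of $r_{ik}$, $\Delta_k$ and $\Phi_k$. The products $\Phi_k$ are uniformly bounded. In (b) this holds because $T$ is fixed. In (a) it holds because $H\succeq0$ and $\|A_k-H\|\le Ce^{-\beta s_{k-1}}$.

Let $Q_{ik}$ be the Hessian of the loss of example $i$ at $\bar\theta_{k-1}$. Then $Q_{ik}\prec1$, and
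$$\operatorname{av}Q_{ik}-A_k=-\operatorname{av}\varepsilon_i\nabla^2f_i(\bar\theta_{k-1})\prec n^{-1/2}.$$
Stop when $\|\Delta_k\|$ first exceeds $R=n^{0.01}T/\sqrt n$. Until then, Taylor's theorem gives
$$\Delta_k=(I-\eta_kA_k)\Delta_{k-1}+\eta_k\big(\varepsilon_{i_k}\phi_{i_kk}-\{r_{ik}\phi_{ik}\}_k\big)-\eta_k\big(\{Q_{ik}\}_k+\operatorname{av}Q_{ik}-A_k\big)\Delta_{k-1}+e_k,$$
with $e_k\prec\eta_kR^2+\eta_k^2$.

Unroll this recursion. By Lemma A.1(c), the terms in $\varepsilon$ and $r$ are $\prec T/\sqrt n$. By Lemma A.1(a) and (b), applied given the labels, the other terms are
$$\prec RT/\sqrt n+TR^2+T^2/n\le Cn^{-0.55}.$$
As in Step 3 above, stopping has vanishing probability. Put $a_k=\Phi_k^\top\nabla f(x;\bar\theta(T))$ with $N'=N$, and $g_{ik}=\eta_ka_k^\top\phi_{ik}$. Then
$$\hat h(x)-h^*(x)=\sum_k\varepsilon_{i_k}g_{i_kk}-\sum_k\{r_{ik}g_{ik}\}_k+o_p(n^{-1/2}).\tag{13}$$

**Part (a).** Take $v=\phi(x)$ in the definition of $\bar a_k$. For $s_k\ge T/3$, condition (5) and the recursion for $a_k$ give
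$$\|a_k-\bar a_k\|+\|\phi_{ik}-\phi_i\|+|r_{ik}|\le Ce^{-cT}.$$
By (5), $\|\bar a_k\|\le Ce^{-cT}$ whenever $s_k\le T/2$. The same bound thus holds for $a_k$ at the last such step, and by boundedness of the products it holds at all earlier steps.

Consequently, for every $k$,
$$|g_{ik}-\eta_k\bar a_k^\top\phi_i|+|r_{ik}g_{ik}|\le C\eta_ke^{-cT}.$$
By (6), the two sums in (13) together differ from $Y(v)$ by a term with second moment at most $CJT^2e^{-2cT}/n=o(1/n)$. Lemma B.2 and the proof of Theorem 3.5 now apply. Finally, $|h^*(x)-f^*(x)|\le Ce^{-\beta T}$, which is $o(n^{-1/2})$ when $T/\log n\to\infty$.

**Part (b).** Here $g_{ik}=O(1/n)$. Write the two sums in (13) as $\mathsf D+\mathsf P$, where
$$\mathsf D=\sum_k\operatorname{av}g_{ik}\varepsilon_i,\qquad\mathsf P=\sum_k\{g_{ik}(\varepsilon_i-r_{ik})\}_k.$$
The term $\mathsf D$ is common to all runs. Let $V_0=\sum_k\operatorname{av}(g_{ik}^2\operatorname{Var}y_i)$. Cauchy–Schwarz gives $V_d:=\operatorname{Var}\mathsf D\le JV_0$.

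Given the labels, $\mathsf P$ is a sum of independent terms that are $\prec1/n$. Its conditional variance is $V_p+O_p(n^{-3/2})$, where
$$V_p=V_0+\sum_k\Big[\operatorname{av}(g_{ik}r_{ik})^2-(\operatorname{av}g_{ik}r_{ik})^2\Big]\ge V_0.$$
The kernel condition and continuity give $\operatorname{av}(a_k^\top\phi_{ik})^2\ge c/2$ on a final time interval of fixed length. On that interval $\sum\eta_k^2\ge c'/N$, so $nV_0$ is bounded below.

Pass to a subsequence along which $nV_d$ and $nV_p$ converge. Apply Lyapunov's theorem to the $m$ copies of $\mathsf P$ given the labels, and then to $\mathsf D$. After scaling by $\sqrt n$, they have independent Gaussian limits. Hence $(\bar h-h^*)/S$ converges to a $t_{m-1}$ variable multiplied by
$$\lim\sqrt{V_d/V_p+1/m}\le\sqrt{J+1/m}.$$
Every subsequence has a further subsequence of this kind, which proves the claim. ∎
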